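\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gw}{\mathsf{w}}

\begin{document}

\begin{center}
\textbf{\large The price of robustness to decimation\\ for signal detection in inverse problems}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}

The maxiset paradigm reverses the usual question of nonparametric statistics: it fixes a rate and asks for the largest class on which a procedure attains it. It was developed for estimation, see Kerkyacharian and Picard (2002), and has been carried over to testing in two ways. Ermakov (2017) looks for the largest \emph{ball of a Banach space} that a test can detect. Autin, Clausel, Freyermuth and Marteau (2018) look for the largest detectable set that is \emph{stable under decimation}, that is, under removal of the low frequencies. They call it the robust maxiset. For $\chi^2$ tests, both definitions lead to tail conditions of Besov type. This paper compares the two requirements when the test is arbitrary.

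We work in the Gaussian sequence model
\begin{equation}\label{model}
y_k=b_k\theta_k+\varepsilon\xi_k,\qquad k\in\mathbb N^*,
\end{equation}
where $\theta\in l_2$ is unknown, $\varepsilon\in(0,1)$, and the $\xi_k$ are independent standard Gaussian variables. Unless stated otherwise, the known sequence $b$ satisfies $c_b^{-1}k^{-t}\le b_k\le c_bk^{-t}$ for some $t\ge0$.

Suppose that a class $\Theta$ can be detected at some rate. At what rate can it still be detected after an unknown high-pass filter? For the usual smoothness classes nothing changes, since they are stable under decimation. For arbitrary classes everything may be lost. The circular cone $\{\sum_{k\ge2}\theta_k^2\le\theta_1^2,\ 0\le\theta_1\le1\}$ is detected at rate $\varepsilon$ from $y_1$ alone (see Wei, Wainwright and Guntuboyina, 2019), and decimation turns it into an infinite-dimensional Euclidean ball. This cone is convex, and its union with its opposite is symmetric. When convexity and symmetry hold together, however, two signals with similar low frequencies can be subtracted, and the example breaks down. Hence the question:
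\begin{center}
\emph{does every detectable ball lie in a robust maxiset, and at what rate?}
\end{center}
It does not seem to have been considered before. We determine the exact exponent of this rate. For $t=0$, and a ball detectable at the classical rate $\varepsilon^{4s/(4s+1)}$, the answer is as follows.
\begin{itemize}
\item The ball always lies in a robust maxiset once $s$ is replaced by $s-\min(s/2,1/4)$. Robustness costs at most a quarter of a derivative, with no logarithmic factor.
\item This loss cannot be reduced, even for balls that are detected by the ordinary $\chi^2$ test.
\item If the norm has Rademacher type $p$, the exact loss is $\frac12\min(s,\frac1p-\frac12)$. Robustness is therefore free for type $2$, and in particular for ellipsoids with arbitrary axes.
\end{itemize}
For $t>0$ there is a second loss, due to the operator, which we also compute.

Section~\ref{s2} gives the definitions. Section~\ref{s3} states the upper and lower bounds (Theorems~\ref{up} and~\ref{low}). Section~\ref{s4} compares their consequences for direct and inverse alternatives (Propositions~\ref{direct} and~\ref{inverse}). Section~\ref{s5} concludes and discusses related work, and the proofs are gathered in Section~\ref{s6}.

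\section{Signal detection and decimation}\label{s2}

\subsection{Maxisets and robust maxisets}

Fix $(\alpha,\beta)\in(0,1/2)^2$. We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball. For $n\ge0$, set $\theta^{(-n)}=(\theta_k\mathbf 1_{k>n})_k$ and $P_n\theta=\theta-\theta^{(-n)}$. A \emph{procedure} is a family $\Delta=(\Delta_\varepsilon)_{\varepsilon\in(0,1)}$ of $\{0,1\}$-valued tests with $\P_0(\Delta_\varepsilon=1)\le\alpha$.

\begin{definition}[Autin et al., 2018]
The maxiset and the robust maxiset of $\Delta$ at rate $r=(r_\varepsilon)$ are
\begin{align*}
MS(\Delta,r)&=\{\theta\in l_2:\ \forall\varepsilon\in(0,1),\ \|\theta\|\ge r_\varepsilon\Rightarrow\P_\theta(\Delta_\varepsilon=0)\le\beta\},\\
MS^{dec}(\Delta,r)&=\{\theta\in l_2:\ \theta^{(-n)}\in MS(\Delta,r)\text{ for all }n\ge0\}.
\end{align*}
\end{definition}

\subsection{Inverse and direct $\chi^2$ tests}

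Given cut-offs $D=D_\varepsilon$, the procedures $\Delta^{IP}$ and $\Delta^{DP}$ reject respectively when
\[
\sum_{k\le D}b_k^{-2}(y_k^2-\varepsilon^2)>C_\alpha\varepsilon^2\Big(\sum_{k\le D}b_k^{-4}\Big)^{1/2}
\quad\text{and}\quad
\sum_{k\le D}(y_k^2-\varepsilon^2)>C_\alpha\varepsilon^2\sqrt D .
\]
By Chebyshev's inequality (Autin et al., 2018, Propositions 6.1(i) and 6.2(i)), there is a constant $C$ such that both tests have Type-II error at most $\beta$ whenever
\begin{equation}\label{chi}
\|P_D\theta\|^2\ge C\varepsilon^2D^{2t+1/2}.
\end{equation}

\subsection{Detectable balls}

\begin{definition}
A \emph{ball} is a set $\Theta=\{\theta\in X:\|\theta\|_X\le1\}$ that is bounded in $l_2$, where $X$ is a linear subspace of $l_2$ with a norm $\|\cdot\|_X$. Let $s>0$, $u\ge0$ and $p\in[1,2]$.
\begin{enumerate}
\item $\Theta$ is \emph{$s$-detectable} if $\Theta\subset MS(\Delta,(C_0\varepsilon^{\gamma_0}))$ for some procedure $\Delta$ and some $C_0>0$, where
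\[
\gamma_0=\frac{4s}{4s+4t+1}=\Big(1+\frac ts+\frac1{4s}\Big)^{-1}.
\]
\item $\Theta$ has \emph{tails of order $u$} if, for some $R$, $\|\theta^{(-n)}\|\le R(n+1)^{-u}$ for all $\theta\in\Theta$ and $n\ge0$.
\item $\Theta$ has \emph{type $p$} if, for some $T$, $\E\|\sum_j\zeta_jv_j\|_X^p\le T^p\sum_j\|v_j\|_X^p$ for all finite families $(v_j)$ in $X$, the $\zeta_j$ being independent random signs.
\end{enumerate}
\end{definition}

Every ball has tails of order $0$ and type $1$. The index $s$ only parametrizes the rate: $\varepsilon^{\gamma_0}$ is the minimax rate for Sobolev smoothness $s$, but no such smoothness is assumed.

\section{Robust maxisets containing a given ball}\label{s3}

In this section we assume that $u>0$ if $t>0$, and we read $t/u$ as $0$ if $t=0$. Put
\[
\tau=\frac1p-\frac12,\qquad
\sigma^*=\max\Big\{u,\ \frac s2,\ s-\frac\tau2\Big\},\qquad
\gamma(\sigma)=\Big(1+\frac tu+\frac1{4\sigma}\Big)^{-1}.
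\]

\subsection{A test that withstands decimation}\label{s31}

The main tool is a finite-dimensional test that handles all decimations of a convex body at once. Let $H(K,\delta)$ be the logarithm of the least number of Euclidean balls of radius $\delta$, centred in $K$, that cover $K$. Let $\gw(E)=\E\sup_{v\in E}\langle\xi,v\rangle$ be the Gaussian width of $E$.

Let $K\ne\{0\}$ be a compact, convex and symmetric subset of $\R^d$, with gauge $\|\cdot\|_K$, and let $\delta>0$. Set $\lambda=2\gw(2K\cap\delta B)$ and
\begin{align*}
F(z)&=\sup_v\big\{\langle z,v\rangle-\tfrac12\|v\|^2-\lambda\|v\|_K\big\},\\
S_n(z)&=\log\E\exp F(\xi_1,\dots,\xi_n,z_{n+1},\dots,z_d),\qquad 0\le n\le d.
\end{align*}
Thus $F$ is a penalized log-likelihood ratio, and $S_n$ integrates out the coordinates that may have been erased. At unit noise level, the test rejects for large values of
\begin{equation}\label{stat}
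\max_{0\le n\le d}\big\{S_n(z)-\E S_n(\xi)\big\}.
\end{equation}

\begin{proposition}\label{test}
Suppose that $z=v+\nu\xi$ is observed in $\R^d$, and let $\kappa\in(0,1)$. There is a test of $v=0$ with level $\kappa$ whose Type-II error is at most $\kappa$ at every $v=\theta^{(-n)}$, with $\theta\in K$ and $n\ge0$, such that
\[
\|v\|^2\ge C_\kappa\Big(\nu^2\sqrt{1+H(K,\delta)}+\nu\,\gw(K\cap\delta B)\Big).
\]
The constant $C_\kappa$ depends only on $\kappa$.
\end{proposition}

The maximum over $n$ costs only a constant factor, whatever $d$ and whatever the position of $K$ with respect to the axes.

\subsection{The exact price of robustness}

\begin{theorem}\label{up}
Let $\Theta$ be an $s$-detectable ball of type $p$ with tails of order $u$. There exist a procedure $\Delta'$ and a constant $A$ such that
\[
\Theta\subset MS^{dec}\big(\Delta',(A\varepsilon^{\gamma(\sigma^*)})\big).
\]
\end{theorem}

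\begin{theorem}\label{low}
Let $\sigma\ge\sigma^*$ with $\sigma>s/2$. There exist constants $A,c>0$ and a ball $\Theta$ of type $p$ with tails of order $u$ that has the following two properties.
\begin{enumerate}
\item With $D_\varepsilon=\lceil\varepsilon^{-\gamma_0/s}\rceil$, we have $\Theta\subset MS(\Delta^{IP},(A\varepsilon^{\gamma_0}))\cap MS(\Delta^{DP},(A\varepsilon^{\gamma_0}))$.
\item If $\Theta\subset MS^{dec}(\Delta,r)$ for some procedure $\Delta$, then $r_\varepsilon\ge c\,\varepsilon^{\gamma(\sigma)}$ for every $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

The exponent $\gamma(\sigma^*)$ is therefore the best possible for all $s,t,u,p$. When $\sigma^*>s/2$ we may take $\sigma=\sigma^*$, and the two theorems match up to constants.

The signals in Theorem~\ref{low} carry a matrix at high frequencies, and a hierarchy of compressed linear sketches of that matrix at lower frequencies. As the sketches are linear, they survive convex combinations and subtractions, and the $\chi^2$ test reads them. Decimation erases the sketches and leaves a rank-one matrix in noise.

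\begin{remark}
For $t=0$, the index $s/2$ gives the estimation rate $\varepsilon^{2s/(2s+1)}$. The expression $s-\frac1{2p}+\frac14$ appears in Lepski and Spokoiny (1999) as the detection index of a Besov ball of \emph{smoothness} $s$. Those balls are stable under decimation and lose nothing. Here $s$ is already the detection index.
\end{remark}

\section{Comparison of direct and inverse alternatives}\label{s4}

The direct approach (Laurent, Loubes and Marteau, 2011) states the alternative in terms of $\vartheta=(b_k\theta_k)_k$. Decimation commutes with multiplication by $b$, so this is the case $t=0$, whatever the operator. No tail assumption is then needed.

\begin{proposition}\label{direct}
Let $t=0$ and $\gamma_0\in(0,1)$. Every ball detectable at rate $\varepsilon^{\gamma_0}$ lies in a robust maxiset at rate $A\varepsilon^{\gamma}$, for some $A$, where
\[
\gamma=\frac{\gamma_0}{2-\gamma_0}\quad\text{if }\gamma_0\le\frac23,
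\qquad
\gamma=2-\frac1{\gamma_0}\quad\text{if }\gamma_0\ge\frac23 .
\]
This is false for every larger exponent. For balls of type $2$ one can take $\gamma=\gamma_0$.
\end{proposition}

The loss does not come from ignorance of the filter, since the proof of Theorem~\ref{low} uses a single known $n$ for each $\varepsilon$. Thus one orthogonal projection can raise the separation radius of a symmetric convex set from about $\varepsilon^{2/3}$ to about $\varepsilon^{1/2}$.

For inverse alternatives, the term $t/s$ in $1/\gamma_0$ becomes $t/u$, even for type $2$. Without a tail assumption, no rate survives at all.

\begin{proposition}\label{inverse}
Let $b$ be any positive sequence tending to $0$, and let $r_\varepsilon\to0$ as $\varepsilon\to0$. There is a one-dimensional ball that is detectable at rate $C\varepsilon$ and is not contained in $MS^{dec}(\Delta,r)$ for any procedure $\Delta$.
\end{proposition}

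\section{Conclusion}\label{s5}

Stability under decimation is strictly more demanding than being a ball, by an explicit polynomial factor. For direct alternatives this factor is governed by the type of the norm, and it disappears for type $2$. Two points remain open. When $\sigma^*=s/2$ we obtain the exact exponent, but we do not exclude a subpolynomial improvement of Theorem~\ref{up}. Also, the procedure of that theorem comes from a minimax argument, and we make no claim about its computation.

We finish with some related work on general classes. Li and Neykov (2023) characterize the separation radius of quadratically convex orthosymmetric sets by Kolmogorov widths. Jia and Polyanskiy (2025) bound the estimation complexity of an orthosymmetric convex set by its testing complexity, up to logarithms; Proposition~\ref{entropy} below is an auxiliary bound in the same spirit. The sets in both works are stable under decimation, so our question does not arise for them. Abdalla, Paouris and Vershynin (2026) bound the detection radius of arbitrary sets of directions, and leave its geometric characterization open. Theorem~\ref{low} restricts the form such a characterization can take. No quantity that is non-increasing under orthogonal projections, as covering numbers and Kolmogorov widths are, can be equivalent to the separation radius of all balls, even up to logarithms.

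\section{Proofs}\label{s6}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters $\alpha,\beta,s,t,u,p,\sigma,c_b,C_0,R,T$. In Proposition~\ref{moment} and Section~\ref{s62} they are absolute.

\subsection{Technical results}

For a finitely supported prior $\pi$, write $\P_\pi=\int\P_v\,d\pi(v)$. We use the following classical facts.
\begin{itemize}
\item[(F1)] If $v,v'$ are independent with law $\pi$, then
\[
4\,\TV(\P_0,\P_\pi)^2\le\E\exp\big(\langle bv,bv'\rangle/\varepsilon^2\big)-1 .
\]
If $\TV(\P_0,\P_\pi)<1-\alpha-\beta$, every test of level $\alpha$ has Type-II error larger than $\beta$ at some atom of $\pi$ (Ingster and Suslina, 2003).
\item[(F2)] If $\TV(\P_0,\P_\pi)\ge1-\kappa$ for all finitely supported priors on $\mathcal A\subset l_2$, there is a statistic $\phi\in[0,1]$ with $\E_0\phi+\E_v(1-\phi)\le\kappa$ for all $v\in\mathcal A$ (Kraft, 1955; Le Cam, 1986). Both errors of the test $\mathbf 1_{\phi>1/2}$ are then at most $2\kappa$.
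\item[(F3)] The Wills functional
\[
W(E)=\E\exp\sup_{v\in E}\big\{\langle\xi,v\rangle-\tfrac12\|v\|^2\big\}=(2\pi)^{-d/2}\int_{\R^d}e^{-\mathrm{dist}(z,E)^2/2}\,dz
\]
is translation invariant, and $W(E)\le e^{\gw(E)}$ for compact convex $E$ (McMullen, 1991; Vitale, 1996).
\item[(F4)] For locally Lipschitz $g$ and $q\ge2$, $\|g(\xi)-\E g(\xi)\|_{L^q}\le C_q\big\|\,\|\nabla g(\xi)\|\,\big\|_{L^q}$, with $C_2=1$. A law with relative entropy at most $L$ with respect to $N(0,I_d)$ is the law of a vector $Z$ coupled with $\xi$ so that $\E\|Z-\xi\|^2\le2L$ (Talagrand, 1996).
\end{itemize}

The first result turns detectability into an entropy bound, by Fano's inequality and a local packing argument as in Yang and Barron (1999).

\begin{proposition}\label{entropy}
If the ball $\Theta$ is $s$-detectable, then $H(\Theta,\delta)\le C\delta^{-1/s}$ for all $\delta>0$.
\end{proposition}

\begin{proof}
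Let $\Theta\subset RB$, so that $H(\Theta,\delta)=0$ for $\delta\ge R$. Fix $\delta<R$. Let $\varepsilon=c\delta^{1/\gamma_0}$, with $c$ so small that $\varepsilon<1$ and $C_0\varepsilon^{\gamma_0}\le\delta$. Let $\theta^0\in\Theta$, and let $\mathcal S$ be a finite subset of $\Theta\cap(\theta^0+4\delta B)$ with mutual distances larger than $2\delta$. Suppose that $\log|\mathcal S|\ge2(2t+9)m$ for some integer $m\ge1$.

Put $\omega=\delta/\sqrt m$ and $\omega_k=\omega\min(1,k/m)^{2t}$. Draw $\theta$ uniformly from $\mathcal S$ and set $Z_k=\theta_k+\omega_k\xi_k$. The mutual information is at most the average relative entropy of the conditional law of $Z$ with respect to $\bigotimes_kN(\theta^0_k,\omega^2)$. Hence
\[
I(\theta;Z)\le\sum_{k\le m}\log\frac\omega{\omega_k}+\frac{16\delta^2}{2\omega^2}\le(2t+8)m .
\]
Draw $\tilde\theta$ from the law of $\theta$ given $Z$, conditionally independently of $\theta$, and set $v=(\theta-\tilde\theta)/2$. Then $v\in\Theta$, $\|v\|\le4\delta$, and $\|v\|>\delta$ unless $v=0$. By Fano's inequality, $\P(v\ne0)\ge1/2$.

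Since $(\tilde\theta,Z)$ has the same law as $(\theta,Z)$, the sequence $\tilde\xi_k=(Z_k-\tilde\theta_k)/\omega_k$ is standard Gaussian. Moreover $v_k=\omega_k(\tilde\xi_k-\xi_k)/2$. The Cauchy--Schwarz inequality gives
\[
\E e^{\langle z,v\rangle}\le\exp\Big(\frac12\sum_k\omega_k^2z_k^2\Big),\qquad z\in l_2 .
\]
Take $z_k=b_k^2v'_k/\varepsilon^2$, where $v'$ is an independent copy of $v$. As $\omega_kb_k^2\le C\omega m^{-2t}$, we get
\[
\E\big[e^{\langle bv,bv'\rangle/\varepsilon^2}-1\big]\le\exp\big(C\delta^4\varepsilon^{-4}m^{-4t-1}\big)-1\le\exp\big(C(\delta^{-1/s}/m)^{4t+1}\big)-1 .
\]
The integrand vanishes if $v=0$ or $v'=0$. Conditioning both vectors to be non-zero therefore multiplies the left-hand side by at most $4$. If $m=\lceil C\delta^{-1/s}\rceil$ with $C$ large, (F1) contradicts $s$-detectability.

Thus $\log|\mathcal S|\le C\delta^{-1/s}$ for every such $\mathcal S$. Taking $\mathcal S$ maximal gives $H(\Theta,2\delta)\le H(\Theta,4\delta)+C\delta^{-1/s}$, and we conclude by summing over dyadic scales.
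\end{proof}

The next result will control the increments in \eqref{stat}. Its proof uses the Stein kernel, as in the second order Poincar\'e inequalities of Chatterjee (2009).

\begin{proposition}\label{moment}
Let $f:\R^d\to\R$ have a $1$-Lipschitz gradient, and let $1\le L\le N$. Suppose that $\E f(\xi)=0$, $\E\|\nabla f(\xi)\|^2\le N$ and $\log\E e^{f(\xi)}\le L$. Then $\|f(\xi)\|_{L^8}\le C(NL)^{1/4}$.
\end{proposition}

\begin{proof}
Set
\[
h(z)=\int_0^1\E\nabla f\big(az+\sqrt{1-a^2}\,\xi\big)\,da,\qquad\Gamma=\langle\nabla f,h\rangle .
\]
The map $h$ is $1$-Lipschitz, and $\E\|h(\xi)\|^2\le N$ by Jensen's inequality. The Gaussian covariance identity reads
\begin{equation}\label{stein}
\E[f\,g(f)]=\E[g'(f)\,\Gamma]
\end{equation}
for Lipschitz $g$, all functions being evaluated at $\xi$. Since $f$ and $\Gamma$ grow at most quadratically and $e^{f/2}\in L^2$, it extends by truncation to $g(x)=x^7$ and $g(x)=e^{x/2}$.

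We first bound $\E\Gamma=\E f^2$. The function $\psi(a)=\log\E e^{af}$ is convex and non-negative on $[0,1]$, and $\psi(1)\le L$. So $\psi'(1/2)\le2L$. Let $Z$ have density $e^{f/2-\psi(1/2)}$ with respect to $N(0,I_d)$. By \eqref{stein}, $\E\Gamma(Z)=2\psi'(1/2)\le4L$. The relative entropy of $Z$ is $\frac12\psi'(1/2)-\psi(1/2)\le L$, so by (F4) we may assume that $\E\|Z-\xi\|^2\le2L$. Now
\[
|\Gamma(Z)-\Gamma(\xi)|\le\|Z-\xi\|\big(\|\nabla f(\xi)\|+\|h(\xi)\|+\|Z-\xi\|\big),
\]
whence $0\le\E\Gamma(\xi)\le6L+2\sqrt{2NL}\le9\sqrt{NL}$.

By (F4), the $1$-Lipschitz functions $\|\nabla f\|$ and $\|h\|$ have $L^4$ norms at most $C\sqrt N$. As $\|\nabla\Gamma\|\le\|\nabla f\|+\|h\|$ almost everywhere, (F4) also gives $\|\Gamma-\E\Gamma\|_{L^4}\le C\sqrt N$. Hence $\|\Gamma\|_{L^4}\le C\sqrt{NL}$. Finally, \eqref{stein} and H\"older's inequality give
\[
\E f^8=7\,\E[f^6\Gamma]\le7(\E f^8)^{3/4}\|\Gamma\|_{L^4},
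\]
that is, $\|f\|_{L^8}^2\le7\|\Gamma\|_{L^4}$.
\end{proof}

The last result provides the sketches. For $p=1$ it is the familiar estimate behind low-rank matrix recovery, see Recht, Fazel and Parrilo (2010). For a matrix, $\|M\|$ is the Frobenius norm and $\|M\|_*$ the nuclear norm.

\begin{proposition}\label{sketch}
Fix $\eta>0$. For each $i\ge0$, the space of real $2^i\times2^i$ matrices carries a norm $|\cdot|_i\ge\|\cdot\|$ of type $p$ with constant $1$, and linear maps $G_{i,l}$ into $\R^{2^{2i-l}}$, $0\le l\le i$, such that $G_{i,0}$ is the identity and
\begin{itemize}
\item[(a)] $\big|\,\|G_{i,l}M\|-\|M\|\,\big|\le C\,2^{\eta l-\tau(i-l)}\,|M|_i$ for all $M$ and $l$;
\item[(b)] $|M|_i\le C\|M\|$ for all $M$ of rank one.
\end{itemize}
The constant $C$ depends only on $\eta$.
\end{proposition}

\begin{proof}
If $G$ has $m$ rows and independent $N(0,1/m)$ entries, and $E$ is bounded and symmetric, then $\E\sup_{v\in E}|\,\|Gv\|-\|v\|\,|\le C\gw(E)/\sqrt m$ (Vershynin, 2018, Theorem 9.1.1). The width of the nuclear unit ball is the expected operator norm of a Gaussian matrix, which is at most $2\cdot2^{i/2}$. So for $l\ge1$ we can choose $G_{i,l}$ such that
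\begin{equation}\label{rip}
\big|\,\|G_{i,l}M\|-\|M\|\,\big|\le C\,2^{-(i-l)/2}\|M\|_*\qquad\text{for all }M .
\end{equation}
For $l=0$ this is trivial.

Define a Hilbert norm by $\|M\|_\circ^2=\sum_{l=0}^i4^{-\eta l}\|G_{i,l}M\|^2$. Extend both $\|\cdot\|_*$ and $\|\cdot\|_\circ$ to complex matrices. Let $|\cdot|_i$ be the complex interpolation norm between them with parameter $1-2\tau$, restricted to real matrices. It equals $\|\cdot\|_*$ if $p=1$ and $\|\cdot\|_\circ$ if $p=2$. We use the standard properties of this method (Bergh and L\"ofstr\"om, 1976, Chapters 4 and 5).

Both endpoint norms dominate $\|\cdot\|$, hence so does $|\cdot|_i$. The map $(M_j)\mapsto\sum_j\zeta_jM_j$ has norm $1$ from $l_1$ to $L^1$ for $\|\cdot\|_*$, and from $l_2$ to $L^2$ for $\|\cdot\|_\circ$. Interpolating gives type $p$ with constant $1$.

If $M=M'+M''$, then \eqref{rip} and the triangle inequality bound the left-hand side of (a) by
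\[
C\big(2^{-(i-l)/2}\|M'\|_*+2^{\eta l}\|M''\|_\circ\big).
\]
For $a,a'>0$, the infimum of $a\|M'\|_*+a'\|M''\|_\circ$ over such decompositions is a norm dominated by $a\|\cdot\|_*$ and by $a'\|\cdot\|_\circ$. By interpolation it is at most $a^{2\tau}(a')^{1-2\tau}|M|_i$. Taking real parts increases neither norm, so real decompositions suffice. This proves (a).

If $M$ has rank one, then $\|M\|_*=\|M\|$, and \eqref{rip} gives $\|M\|_\circ\le C\|M\|$. Now (b) follows from $|M|_i\le\|M\|_*^{2\tau}\|M\|_\circ^{1-2\tau}$.
\end{proof}

\subsection{Proof of Proposition~\ref{test}}\label{s62}

By scaling, assume that $\nu=1$. Put $N=H(K,\delta)+2$ and $a_n=\E S_n(\xi)$. Note that $0<\lambda\le4\gw(K\cap\delta B)$.

\medskip\noindent\emph{Step 1: $\log\E e^{F(\xi)}\le N$.}
We bound the Wills functional by a covering argument, as in Mourtada (2023). The set $K$ is covered by $e^{H(K,\delta)}$ translates of $2K\cap\delta B$. Hence (F3) gives $W(aK)\le\exp(H(K,\delta)+a\lambda/2)$ for all $a>0$. Split the supremum defining $F$ according to $k=\lfloor\lambda\|v\|_K\rfloor$. This yields
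\[
\E e^{F(\xi)}\le\sum_{k\ge0}e^{-k}\,W\Big(\frac{k+1}\lambda K\Big)\le e^{H(K,\delta)}\sum_{k\ge0}e^{(1-k)/2}\le e^N .
\]

\noindent\emph{Step 2: properties of $S_n$.}
The function $F$ is convex and non-negative. By H\"older's inequality, so is $S_n$. The function
\[
V(z)=\tfrac12\|z\|^2-F(z)=\inf_v\big\{\tfrac12\|z-v\|^2+\lambda\|v\|_K\big\}
\]
is convex and grows at least linearly. It satisfies $V(z+\theta)\le V(z)+\lambda$ for $\theta\in K$. Moreover,
\begin{equation}\label{marg}
S_n(z)=\tfrac12\|z^{(-n)}\|^2+\log\int_{\R^n}e^{-V(x,z_{n+1},\dots,z_d)}\,\frac{dx}{(2\pi)^{n/2}} .
\end{equation}
Translating $x$ by $(\theta_1,\dots,\theta_n)$ gives, for $v=\theta^{(-n)}$ with $\theta\in K$,
\begin{equation}\label{shift}
S_n(z+v)\ge S_n(z)+\langle z,v\rangle+\tfrac12\|v\|^2-\lambda .
\end{equation}
By Pr\'ekopa's theorem on marginals of log-concave functions, \eqref{marg} shows that $\frac12\|z\|^2-S_n(z)$ is convex. So $S_n$ has a Lipschitz gradient and $0\preceq\nabla^2S_n\preceq I_d$ almost everywhere. In particular, $S_n$ and $S_m-S_n$ have $1$-Lipschitz gradients. From $0\le S_n(z-\nabla S_n(z))\le S_n(z)-\frac12\|\nabla S_n(z)\|^2$ we get $\|\nabla S_n\|^2\le2S_n$.

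Finally, $e^{S_n(\xi)}=\E[e^{F(\xi)}\mid\xi_k,\,k>n]$ is a martingale as $n$ decreases. Hence $\E e^{S_m(\xi)-S_n(\xi)}=1$ for $m\le n$. Jensen's inequality and Step 1 give $0\le a_0\le\dots\le a_d\le N$. With (F4), we obtain
\begin{equation}\label{var}
\mathrm{Var}\,S_n(\xi)\le\E\|\nabla S_n(\xi)\|^2\le2N .
\end{equation}

\noindent\emph{Step 3: $\E\max_n(S_n(\xi)-a_n)\le C\sqrt N$.}
We use $a_n$ as a clock. Let $\mathcal J=\{\lfloor a_n\rfloor:0\le n\le d\}\subset[0,N]$. For $j\in\mathcal J$, let $n_j$ be the largest $n$ with $\lfloor a_n\rfloor=j$, and put $Z_j=S_{n_j}(\xi)-a_{n_j}$. For $j<j'$ in $\mathcal J$,
\[
\log\E e^{Z_j-Z_{j'}}=a_{n_{j'}}-a_{n_j}\le2(j'-j).
\]
Apply Proposition~\ref{moment} with $L=2(j'-j)$ and with $8N$ in place of $N$. It gives
\[
\|Z_j-Z_{j'}\|_{L^8}\le C\big(N(j'-j)\big)^{1/4}.
\]

Let $2^q$ be the least power of two larger than $N$. For $0\le l\le q$, choose a point of $\mathcal J$ in each interval $[k2^l,(k+1)2^l)$ that meets $\mathcal J$. Let $j_0$ be the point chosen for $l=q$. Each $Z_j-Z_{j_0}$ is a sum, over $l<q$, of increments between the point of an interval of length $2^l$ and the point of its parent. There are at most $2N2^{-l}$ such increments at level $l$. Using \eqref{var} for $Z_{j_0}$, we find
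\[
\E\max_j|Z_j|\le\sqrt{2N}+C\sum_{l<q}(N2^{-l})^{1/8}(N2^l)^{1/4}\le C\sqrt N .
\]

Now let $U=\max_{j\in\mathcal J}\max_{n\le n_j}(S_n(\xi)-S_{n_j}(\xi))$. The maximal inequality for non-negative martingales gives $\P(U>x)\le(N+1)e^{-x}$, so $\E U\le1+\log(N+1)$. Since $\max_n(S_n(\xi)-a_n)\le\max_jZ_j+U+1$, the claim follows.

\medskip\noindent\emph{Step 4: the two errors.}
The statistic \eqref{stat} is non-negative, because $S_d=a_d$. By Step 3 and Markov's inequality, rejecting when it exceeds $C\sqrt N/\kappa$ gives level $\kappa$. Let $v=\theta^{(-n)}$ with $\theta\in K$ and $n\le d$. By \eqref{shift}, \eqref{var} and Chebyshev's inequality, with probability at least $1-\kappa$,
\[
S_n(v+\xi)-a_n\ge\tfrac12\|v\|^2-\lambda-\kappa^{-1/2}\big(\sqrt{2N}+\|v\|\big).
\]
This exceeds the threshold when $\|v\|^2\ge C_\kappa(\sqrt N+\lambda)$. \qed

\subsection{Proof of Theorem~\ref{up}}

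Write $\sigma=\sigma^*$, $\gamma=\gamma(\sigma)$, $\rho=A\varepsilon^\gamma$ and $\kappa=\min(\alpha,\beta)/6$. We may assume that $\rho\le R$, since otherwise there is nothing to detect. By (F2), it suffices to prove that $\TV(\P_0,\P_\pi)\ge1-3\kappa$ for every finitely supported prior $\pi$ on
\[
\{\theta^{(-n)}:\ \theta\in\Theta,\ n\ge0,\ \|\theta^{(-n)}\|\ge\rho\}.
\]

\noindent\emph{Reduction to white noise.}
Choose $d$ such that $\|P_dv\|\ge\rho/2$ for all atoms $v$ of $\pi$. If $u>0$ we take $d=\lceil(2R/\rho)^{1/u}\rceil$. If $u=t=0$, any large $d$ will do. Dividing $y_k$ by $b_k$ for $k\le d$ and adding independent noise, we obtain an observation $z=P_dv+\nu\xi$ in $\R^d$, with $\nu=C\varepsilon\rho^{-t/u}$. Denote the laws in this model by $\Q$, and let $\pi_1$ be the image of $\pi$ under $P_d$. It is enough to show that $\TV(\Q_0,\Q_{\pi_1})\ge1-3\kappa$. By the definition of $\gamma$,
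\begin{equation}\label{x}
x:=\frac{\rho^2}{4\nu^2}=A'\rho^{-1/(2\sigma)},\qquad A'=cA^{2/\gamma}.
\end{equation}
Both $A'$ and $x\ge A'R^{-1/(2\sigma)}$ can be made as large as we wish by the choice of $A$.

\medskip\noindent\emph{First case: $\sigma=u$.}
Here $\sqrt d\le Cx/A'$. By Chebyshev's inequality, the $\chi^2$ test based on $\|z\|^2$ has both errors at most $\kappa$ when $A$ is large.

\medskip\noindent\emph{Second case: $\sigma=s/2$.}
Take a $\rho/8$-net of $\Theta$ as in Proposition~\ref{entropy}. For a point $\theta$ of the net, group the integers $n$ according to $\lfloor64\|\theta^{(-n)}\|^2/\rho^2\rfloor$. There are at most $1+64R^2/\rho^2$ groups. Two decimations in the same group are within $\rho/8$ of each other, because
\[
\|\theta^{(-n)}-\theta^{(-n')}\|^2=\big|\,\|\theta^{(-n)}\|^2-\|\theta^{(-n')}\|^2\big| .
\]
So all atoms of $\pi_1$ are within $\rho/4$ of a set $\mathcal C\subset\R^d\setminus\{0\}$ with $\log|\mathcal C|\le C\rho^{-1/s}=Cx/A'$. If $\|v\|\ge\rho/2$ and $\|v-w\|\le\rho/4$, then $\langle v,w\rangle/\|w\|\ge\rho/4$. Consider the test that rejects when $\max_{w\in\mathcal C}\langle z,w\rangle/\|w\|>\rho/8$. Both its errors are at most $|\mathcal C|e^{-x/32}$, which is below $\kappa$ when $A$ is large.

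\medskip\noindent\emph{Third case: $\sigma=s-\tau/2>s/2$, so that $s>\tau$.}
Let $\pi_2$ be the law of $\zeta\rho v/(2\|v\|)$, where $v\sim\pi_1$ and $\zeta$ is a random sign. The set $\{d\Q_{\pi_2}/d\Q_0\le1\}$ is convex and symmetric. By Anderson's inequality, its probability under $\Q_{\pi_1}$ is at most its probability under $\Q_{\pi_2}$. Hence $\TV(\Q_0,\Q_{\pi_1})\ge\TV(\Q_0,\Q_{\pi_2})$.

Next, let $\hat\pi$ be the empirical measure of $m=\lceil e^x/\kappa^2\rceil$ independent draws from $\pi_2$. The likelihood ratio of each atom has second moment $e^x$ under $\Q_0$, so
\[
\E\,\TV(\Q_{\hat\pi},\Q_{\pi_2})\le(e^x/m)^{1/2}\le\kappa .
\]
Fix a realization with $\TV(\Q_{\hat\pi},\Q_{\pi_2})\le\kappa$. Its atoms have squared norm $\nu^2x$. They are decimations of $P_d\theta^1,\dots,P_d\theta^m$ for some $\theta^j\in\Theta$. Let
\[
K=P_d\,\mathrm{conv}\{\pm\theta^1,\dots,\pm\theta^m\}.
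\]
It remains to check that Proposition~\ref{test} applies to these atoms, for then $\TV(\Q_0,\Q_{\hat\pi})\ge1-2\kappa$.

We bound the entropy of $K$ by Maurey's empirical method (see Carl, 1985). A point of the convex hull is the mean of a random vector $Y$ with values in $\{\pm\theta^j\}$. For $k$ independent copies, symmetrization and type $p$ give
\[
\E\Big\|\frac1k\sum_{i\le k}Y_i-\E Y\Big\|_X\le2Tk^{1/p-1}=2Tk^{\tau-1/2}.
\]
So $K$ is covered by $(2m)^k\le e^{2kx}$ translates of $2Tk^{\tau-1/2}P_d\Theta$. Cover each translate using Proposition~\ref{entropy} at scale $(kx)^{-s}$, and double the radius to move the centres into $K$. We obtain, for all $k\ge1$,
\[
H(K,\delta_k)\le Ckx,\qquad\text{where }\delta_k=4Tk^{\tau-1/2}(kx)^{-s}.
\]
The quantity $\delta_k\sqrt k$ is proportional to $k^{\tau-s}$, and $s>\tau$. Dudley's entropy bound therefore gives
\[
\gw(K\cap\delta_kB)\le C\sum_{j\ge0}\delta_{2^jk}\sqrt{2^{j+1}kx}\le C\delta_k\sqrt{kx}.
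\]
Thus Proposition~\ref{test} applies as soon as
\[
\nu^2x\ge C_*\,\nu(\nu+\delta_k)\sqrt{kx},
\]
where $C_*$ does not depend on $k$ or $A$. Take $a=1/(8C_*^2)$ and $k=\lceil ax\rceil$. For large $A$ we have $k\le2ax$, so the condition holds if $\delta_k\le\nu$. Finally, by \eqref{x},
\[
\delta_k\le Cx^{\tau-1/2-2s}=Cx^{-2\sigma-1/2}=C(A')^{-2\sigma}\frac\rho{\sqrt x}=2C(A')^{-2\sigma}\nu .
\]
This is at most $\nu$ when $A$ is large. \qed

\subsection{Proof of Theorem~\ref{low}}

If $u=t=0$, we replace $u$ by $s/2$, which changes neither $\sigma^*$ nor $\gamma(\sigma)$. So assume that $0<u\le\sigma$. Since $\sigma>s/2$, we can fix $\eta\in(0,1)$ such that
\begin{equation}\label{eta}
(2+s)\eta\le2\sigma-s\qquad\text{and}\qquad3\eta\le\sigma(1-\eta).
\end{equation}
Take $|\cdot|_i$ and $G_{i,l}$ from Proposition~\ref{sketch}.

\medskip\noindent\emph{Step 1: the ball.}
For $0\le l\le i$, put
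\[
\rho_i=4^{-\sigma i},\qquad d_{i,l}=2^{2i-(1-\eta)l},\qquad e_{i,l}=\rho_i\,2^{2\eta l-\tau(i-l)}.
\]
We have
\begin{equation}\label{key}
e_{i,l}\le d_{i,l}^{-s}.
\end{equation}
Indeed, the logarithms of both sides are affine in $l$. At $l=0$ the inequality follows from $2\sigma+\tau\ge2s$, and at $l=i$ from \eqref{eta}.

List the pairs $(i,l)$ by non-decreasing $d_{i,l}$, which is possible since $d_{i,l}\ge2^i$. In this order, assign to each pair the set $J_{i,l}$ of the next $2^{2i-l}=2^{-\eta l}d_{i,l}$ odd integers. For fixed $l$, the numbers $d_{i,l}$ are geometric in $i$. Summing over $i$ and then over $l$, we find $C_1\ge2$ such that
\[
J_{i,l}\subset[1,C_1d_{i,l}].
\]
Let $n_i=\lceil C_14^{i\sigma/u}\rceil$, and let $J_i^*$ consist of the first $4^i$ even integers above $n_i$. Then $J_{i,l}\subset[1,n_i]$ and $J_i^*\subset(n_i,2n_i]$. As $2n_i\le n_{i+1}$, all these sets are disjoint.

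For a $2^i\times2^i$ matrix $M$, define the sequence
\[
\Phi_i(M)=\begin{cases}\rho_i2^{\eta l}G_{i,l}M&\text{on }J_{i,l},\ 0\le l\le i,\\ \rho_iM&\text{on }J_i^*,\\ 0&\text{elsewhere.}\end{cases}
\]
Let $X$ be the space of finite sums $\theta=\sum_i\Phi_i(M_i)$, with the norm $\|\theta\|_X=(\sum_i|M_i|_i^p)^{1/p}$. As an $l_p$-sum of spaces of type $p$ with constant $1$, it has type $p$. Let $\Theta$ be its unit ball.

\medskip\noindent\emph{Step 2: tails.}
Let $\theta\in\Theta$. By Proposition~\ref{sketch}(a) and \eqref{eta}, its restriction to $J_{i,l}$ has norm at most $C\rho_i2^{2\eta l}\le C2^{-\eta l}d_{i,l}^{-\sigma}$. This piece contributes to $\theta^{(-n)}$ only if $C_1d_{i,l}\ge n+1$. The restriction to $J_i^*$ has norm at most $\rho_i\le Cn_i^{-u}$, and contributes only if $2n_i\ge n+1$. Summing the geometric series,
\[
\|\theta^{(-n)}\|\le C(n+1)^{-\sigma}+C(n+1)^{-u}\le C(n+1)^{-u}.
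\]
So $\Theta$ is a ball with tails of order $u$.

\medskip\noindent\emph{Step 3: detection without decimation.}
We claim that, for all $i$, $M$ and $D\ge1$,
\begin{equation}\label{cone}
\|\Phi_i(M)^{(-D)}\|\le C\|P_D\Phi_i(M)\|+CD^{-s}|M|_i .
\end{equation}
Let $q_l$ be the norm of $\Phi_i(M)$ on $J_{i,l}$. By Proposition~\ref{sketch}(a),
\[
\big|q_l-\rho_i2^{\eta l}\|M\|\big|\le Ce_{i,l}|M|_i .
\]
Both $2^{\eta l}$ and $e_{i,l}$ increase geometrically with $l$. Hence, for $0\le j\le i$,
\begin{equation}\label{geo}
\rho_i\|M\|+\sum_{l\le j}q_l\le C\big(\rho_i2^{\eta j}\|M\|+e_{i,j}|M|_i\big)\le C\big(q_j+e_{i,j}|M|_i\big).
\end{equation}
The numbers $d_{i,l}$ decrease with $l$, and there are three cases.
\begin{itemize}
\item If $C_1d_{i,0}\le D$, only $J_i^*$ can extend beyond $D$. The norm on $J_i^*$ is $q_0\le\|P_D\Phi_i(M)\|$.
\item If $C_1d_{i,i}>D$, use the first inequality in \eqref{geo} with $j=i$. Since $\rho_i2^{\eta i}\|M\|\le e_{i,i}|M|_i$, it follows from \eqref{key} that $\|\Phi_i(M)\|\le CD^{-s}|M|_i$.
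\item Otherwise, let $j\ge1$ be the least index with $C_1d_{i,j}\le D$. Only $J_i^*$ and the $J_{i,l}$ with $l<j$ can extend beyond $D$, and $q_j\le\|P_D\Phi_i(M)\|$. Also $d_{i,j}\ge d_{i,j-1}/2>D/(2C_1)$, so $e_{i,j}\le CD^{-s}$ by \eqref{key}. Now apply \eqref{geo}.
\end{itemize}
This proves \eqref{cone}. The sequences $\Phi_i(M_i)$ have disjoint supports, and $\sum_i|M_i|_i^2\le1$ on $\Theta$. Squaring and summing gives
\[
\|\theta\|\le C_2\big(\|P_D\theta\|+D^{-s}\big),\qquad\theta\in\Theta,\ D\ge1 .
\]
Take $D=\lceil\varepsilon^{-\gamma_0/s}\rceil$ and $A\ge2C_2$. If $\theta\in\Theta$ and $\|\theta\|\ge A\varepsilon^{\gamma_0}$, then
\[
\|P_D\theta\|^2\ge\frac{A^2}{4C_2^2}\,\varepsilon^{2\gamma_0}\ge cA^2\varepsilon^2D^{2t+1/2}.
\]
For large $A$ this is \eqref{chi}, and the first assertion follows.

\medskip\noindent\emph{Step 4: no detection after decimation.}
Let $M=2^{-i}\zeta\tilde\zeta^{\top}$, where $\zeta$ and $\tilde\zeta$ are independent vectors of $2^i$ random signs. Then $\|M\|=1$. By Proposition~\ref{sketch}(b), $c_0\Phi_i(M)\in\Theta$ for some $c_0>0$ independent of $i$. Let $\pi$ be the law of
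\[
v=\big(c_0\Phi_i(M)\big)^{(-n_i)}.
\]
This vector equals $c_0\rho_iM$ on $J_i^*$ and vanishes elsewhere, so $\|v\|=c_0\rho_i$.

For an independent copy $v'$, the variable $\langle bv,bv'\rangle/\varepsilon^2$ has the law of $\sum_{j,k}\mu_{jk}\zeta_j\tilde\zeta_k$. Here the $\mu_{jk}$ are deterministic, and $0\le\mu_{jk}\le2^{-i}\mu$ with
\[
\mu=c_b^2c_0^2\,\rho_i^2\,n_i^{-2t}\,2^{-i}\varepsilon^{-2}\le C\rho_i^{2/\gamma(\sigma)}\varepsilon^{-2}.
\]
The last inequality uses $n_i\ge\rho_i^{-1/u}$ and $2^{-i}=\rho_i^{1/(2\sigma)}$. All mixed moments of the signs are non-negative, so the exponential moment can only increase when every $\mu_{jk}$ is replaced by $2^{-i}\mu$. Let $U=2^{-i/2}\sum_j\zeta_j$ and $\tilde U=2^{-i/2}\sum_k\tilde\zeta_k$, which are independent and $1$-subgaussian. For $\mu<1$,
\[
\E e^{\langle bv,bv'\rangle/\varepsilon^2}\le\E e^{\mu U\tilde U}\le\E e^{\mu^2U^2/2}\le(1-\mu^2)^{-1/2}.
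\]

Given $\varepsilon\in(0,1)$, let $i$ be the least integer with $\rho_i\le c_1\varepsilon^{\gamma(\sigma)}$, where $c_1<1$ is a small constant. By (F1), every test of level $\alpha$ has Type-II error larger than $\beta$ at some atom of $\pi$. If $\Theta\subset MS^{dec}(\Delta,r)$, all atoms of $\pi$ lie in $MS(\Delta,r)$. Since $\rho_0=1$, we conclude that
\[
r_\varepsilon>c_0\rho_i\ge c_0c_14^{-\sigma}\varepsilon^{\gamma(\sigma)} .
\]
This is the second assertion. \qed

\subsection{Proof of Proposition~\ref{direct}}

Apply Theorems~\ref{up} and~\ref{low} with $t=u=0$, $p=1$ and $s=\gamma_0/(4(1-\gamma_0))$. If $\gamma_0\le2/3$, then $s\le1/2$ and $\sigma^*=s/2$, so $\gamma(\sigma^*)=2s/(2s+1)=\gamma_0/(2-\gamma_0)$. If $\gamma_0\ge2/3$, then $\sigma^*=s-1/4$, so $\gamma(\sigma^*)=1-1/(4s)=2-1/\gamma_0$. Letting $\sigma$ decrease to $\sigma^*$ in Theorem~\ref{low} excludes every larger exponent. For $p=2$ we have $\sigma^*=s$. \qed

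\subsection{Proof of Proposition~\ref{inverse}}

For $j\ge1$, choose $\varepsilon_j$ with $r_{\varepsilon_j}\le2^{-j}$. Then choose $k_1<k_2<\cdots$ with $\sup_{k\ge k_j}b_k\le\varepsilon_j/j$. Let $\theta_{k_j}=2^{-j}$, all other coordinates being zero, and let $\Theta=\{a\theta:|a|\le1\}$. The test based on $|y_{k_1}|$ detects $\Theta$ at rate $C\varepsilon$.

The vector $v=\theta^{(-(k_j-1))}$ satisfies $\|v\|\ge r_{\varepsilon_j}$ and $\|bv\|\le\varepsilon_j/j$. For large $j$, (F1) shows that at noise level $\varepsilon_j$ every test of level $\alpha$ has Type-II error larger than $\beta$ at $v$. Hence $\theta\notin MS^{dec}(\Delta,r)$ for every procedure $\Delta$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Autin, F., Clausel, M., Freyermuth, J.-M. and Marteau, C. (2018). Maxiset point of view for signal detection in inverse problems. arXiv:1803.05875.

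Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation Spaces}. Springer.

Carl, B. (1985). Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces. \emph{Ann. Inst. Fourier} 35.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.

Ermakov, M. (2017). On maxisets of nonparametric tests. arXiv:1708.04985.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Kerkyacharian, G. and Picard, D. (2002). Minimax or maxisets? \emph{Bernoulli} 8.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. \emph{Univ. California Publ. Statist.} 2.

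Laurent, B., Loubes, J.-M. and Marteau, C. (2011). Testing inverse problems: a direct or an indirect problem? \emph{J. Statist. Plann. Inference} 141.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. \emph{Bernoulli} 5.

Li, Y. and Neykov, M. (2023). Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

McMullen, P. (1991). Inequalities between intrinsic volumes. \emph{Monatsh. Math.} 111.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Recht, B., Fazel, M. and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.} 52.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.

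Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.} 47.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.

\endgroup
\end{document}
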